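# Computation of Universal Objects Beyond Co-trees

Claude

*Autonomous unpublished manuscript*

*Abstract*—An ordered set with $n$ elements carries the model of all distributions that decrease along the order. Petersen and Topsøe determined the universal predictor of this model exactly, with polynomially many arithmetic operations, when the order is a co-tree. We extend their theorem to every class of orders in which a heaviest ideal of prescribed size can be found in polynomial time. This covers all orders of dimension at most two, among them trees, series-parallel orders and products of two chains. It also covers interval orders, orders of bounded width, and orders whose cover graph has bounded treewidth. Operations are counted at unit cost. The exact answer is a list of at most $n$ ideals, which specifies the predictor through an explicit polynomial system with a unique non-negative solution. For the same classes, $s$ digits can be computed in ordinary time polynomial in $n$ and $s$. Two limits are proved. The predictor of a certain tree cannot be expressed by radicals, and for orders of dimension at most four it is NP-hard to approximate the minimax redundancy within $n^{-6}$.

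*Index terms*—Algorithm, minimax redundancy, order dimension, universal code, universal predictor.

**CONTENTS**

- I. The Problem
- II. Motivation
- III. A tree without a closed formula
- IV. Preview of the algorithm
- V. Heaviest ideals
- VI. Approximation in ordinary polynomial time
- VII. The central subroutine
- VIII. Construction of a spectral family
- IX. Orders of dimension four
- X. Conclusions and final comments

## I. THE PROBLEM

Throughout, $\Lambda$ is an ordered set with $n\ge2$ elements. Its *order model* $\mathcal P(\Lambda)$ consists of the distributions $P$ with $P(a)\ge P(b)$ whenever $a\le b$. A *code* is a function $\kappa$ on $\Lambda$ with $\sum_a e^{-\kappa(a)}=1$. The *minimax redundancy* is

$$R_{\min}=\min_\kappa\ \max_{P\in\mathcal P(\Lambda)}\ \sum_a P(a)\big(\kappa(a)+\ln P(a)\big).$$

The minimizer $\kappa^*$ is the *universal code*, and $P^*=e^{-\kappa^*}$ is the *universal predictor*.

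In a *co-tree*, each non-maximal element has exactly one immediate successor. A *tree* is the opposite order. Petersen and Topsøe [1, Theorem 8.1] find $P^*$ exactly for co-trees with at most $6n^3$ basic operations. Our aim is exact computation for other orders.

An *ideal* is a non-empty set $I$ such that $a\le b\in I$ implies $a\in I$. We write $1_I$ for its indicator, $U_I$ for the uniform distribution on it, and $\phi(I)=\sum_{a\in I}\phi(a)$. Ideals are called *independent* if their indicators are linearly independent. Put $\ell_k=k\ln k$ and

$$K=\{\phi\in\mathbb R^\Lambda:\ \phi(I)\le\ell_{|I|}\text{ for all ideals }I\},\qquad Z(\phi)=\sum_a e^{-\phi(a)}.$$

An ideal is *tight* at $\phi$ if its constraint holds with equality.

**Proposition 1.1** (Kuhn–Tucker criterion). *The function $Z$ has a unique minimizer $\phi^*$ on $K$. With $q^*=e^{-\phi^*}$,*

$$R_{\min}=\ln Z(\phi^*),\qquad \kappa^*=\phi^*+R_{\min},\qquad P^*=q^*/Z(\phi^*).$$

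*A point $\phi\in K$ equals $\phi^*$ if and only if $e^{-\phi}$ is a non-negative combination of indicators of ideals tight at $\phi$.* [Proof in appendix]

Thus $\phi^*$ is the relativized universal code of [1]. A *spectral family* is an independent family $\mathcal B$ of ideals, all tight at $\phi^*$, such that $q^*$ is a combination of their indicators with strictly positive coefficients. One exists by Carathéodory's theorem, and it has at most $n$ members.

**Proposition 1.2.** *If $\mathcal B$ is a spectral family, the system*

$$q=\sum_{I\in\mathcal B}\lambda_I1_I,\qquad |I|^{|I|}\prod_{a\in I}q(a)=1\quad(I\in\mathcal B)\tag{1}$$

*has exactly one real solution $(q,\lambda)$ with $q\ge0$, and there $q=q^*$. For a co-tree, the only spectral family consists of the sets $a^\downarrow=\{b:b\le a\}$ with $a$ in the spectrum defined in [1].* [Proof in appendix]

By exact computation we therefore mean finding a spectral family. For co-trees this is the problem solved in [1].

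As in [1], an addition, subtraction, multiplication, division or comparison is one *basic operation*. Our algorithm uses rational numbers only, but their length is not charged. When length is charged, we speak of *ordinary* time.

The order will be accessed through the *heaviest ideal problem*: given integer weights $w$ on $\Lambda$ and $k\le n$, find an ideal of size $k$ that maximizes $w(I)$. Our main result, Theorem 8.1, finds a spectral family with polynomially many basic operations and polynomially many solutions of this problem.

## II. MOTIVATION

Ryabko [2] found the universal code of a chain in closed form, and Ryabko and Topsøe [3] considered partially ordered probabilities. The algorithm of [1] covers co-trees. A connection with isotone regression, reported there as settled (see also [4]), makes the $O(n\log n)$ algorithm of Pardalos and Xue [5] applicable to that class.

In [1], co-trees are described as the largest class known to admit an exact determination. Trees are named as an equally interesting case for which closed formulas cannot be expected. We know of no later exact polynomial algorithm that covers trees.

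The difficulty is structural. For a co-tree the model is a simplex with $n$ vertices. For the tree with one root and $n-1$ leaves it already has $2^{n-1}$ vertices. In the language of capacity, the channel $I\mapsto U_I$ has exponentially many inputs. Moreover, tight ideals may overlap without being nested, so there is no hierarchy of blocks to build from the bottom.

Several of our ideas are borrowed.

- Optimization through an oracle is the method of Grötschel, Lovász and Schrijver [6]. Straszak and Vishnoi [7] use it for entropy problems with exponentially large support.
- Certifying a tight constraint from a large approximate multiplier is due to Tardos [8]. Frank and Tardos [9] carried such methods over to oracles; see also [10].
- Extensions to quadratic programs with an explicit matrix are in [11], [12], and Végh [13] treats separable convex flows.
- Combining Newton's method with a root separation bound at unit cost goes back to Tiwari [14]; see also [15].

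The work here is to combine these ideas for an exponential objective under exponentially many constraints, possibly degenerate, with irrational right-hand sides.

## III. A TREE WITHOUT A CLOSED FORMULA

For co-trees, $P^*$ can be written with radicals. Obstacles from Galois theory are anticipated in [1] for models of sequences. The following example shows that such an obstacle occurs for a single observation from a tree. It explains why an exact answer is given in the form (1).

Let the least element $r$ have three immediate successors $e_1,e_2,c$. Let $c$ have immediate successors $d_1,\dots,d_{72}$. There are no other elements.

**Theorem 3.1.** *For this tree, $w=P^*(c)/P^*(r)$ satisfies*

$$w^5=18(1-w)^3,$$

*and $w$ cannot be expressed by radicals over $\mathbb Q$.* [Proof in appendix]

One spectral family consists of $\{r,e_1\}$, $\{r,e_2\}$ and eighteen ideals, each formed by $r$, $c$ and a block of four of the $d_i$.

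## IV. PREVIEW OF THE ALGORITHM

The algorithm has three parts.

Part I finds polynomially many digits of $\phi^*$ by the ellipsoid method. This is not known to be enough, since the available lower bound for the slack of a non-tight ideal is doubly exponentially small.

Part II raises the number of correct digits to $2^T$ in at most $n+T$ rounds. It maintains an independent family of ideals known to be tight, and takes a Newton step with their constraints imposed as equations. The central subroutine then inspects the result. Either it finds a new independent tight ideal, or it certifies that the Newton step has essentially squared the error. No non-degeneracy assumption is needed.

Part III reads off a spectral family from one further call of the subroutine.

We use five published results.

**(T1)** [6, Theorem 4.3.13]. Let $C$ be a convex body with a membership oracle and known inner and outer balls. Let $F$ be convex, computable in polynomial time to any precision, and Lipschitz near $C$ with a known constant. Then one can find a rational point within $\varepsilon$ of $C$ with value at most $\min_CF+\varepsilon$, in ordinary time polynomial in the size of the data and $\log(1/\varepsilon)$.

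**(T2)** [6, Lemma 6.5.15]. Suppose a polyhedron has a separation oracle returning inequalities of known bounded bit length. For a rational linear objective with finite maximum, one can find in ordinary polynomial time an optimal dual solution supported on linearly independent oracle inequalities.

**(T3)** [9]. Given $v\in\mathbb Q^m$ and an integer $N\ge2$, one can find $\tilde v\in\mathbb Z^m$ with $\|\tilde v\|_\infty\le2^{4m^3}N^{m(m+2)}$ such that $\langle c,v\rangle$ and $\langle c,\tilde v\rangle$ have the same sign for all $c\in\mathbb Z^m$ with $\|c\|_1<N$. The number of basic operations is polynomial in $m$ and $\log N$.

**(T4)** [16], [17, Chapter 7]. On fixed compact intervals in their domains, $\exp$ and $\ln$ can be evaluated within $2^{-2^T}$ by a number of basic operations polynomial in $T$. The method is the arithmetic-geometric mean, with square roots and inversion done by Newton's iteration. Halving and squaring extend this to $\ln k$ for $k\le n$ and to $e^y$ for $|y|\le2n^2$, at a cost polynomial in $n$ and $T$.

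**(T5)** [18, Theorem 1]. Let a subset of $\mathbb R^\nu$, $\nu\ge2$, be defined by $m$ polynomial equations and weak inequalities. Suppose these polynomials and a further polynomial $f$ have degree at most an even number $d$, and integer coefficients of absolute value at most $H\ge2\nu+2m$. Then the minimum of $f$ on a compact connected component is either zero or at least $(2^{4-\nu/2}Hd^\nu)^{-\nu2^\nu d^\nu}$ in absolute value.

## V. HEAVIEST IDEALS

The *dimension* of an order is the least number of linear orders whose intersection it is. Series-parallel orders, and hence trees and co-trees, have dimension at most two. So do products of two chains, which model bivariate distributions decreasing in each variable.

The *width* is the largest size of an antichain. The *cover graph* joins each element to its immediate successors. An *interval order* is one in which the sets $\{b:b<a\}$ are totally ordered by inclusion.

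**Proposition 5.1.** *The heaviest ideal problem is solvable in ordinary polynomial time for:*

1. *orders of dimension at most two;*
2. *interval orders;*
3. *orders of width at most a fixed constant;*
4. *orders whose cover graph has treewidth at most a fixed constant.*

[Proof in appendix]

These are standard arguments for the partially ordered knapsack problem; see Johnson and Niemi [19] for trees, and Kolliopoulos and Steiner [20] for dimension two. From now on, an *oracle* is any procedure that solves the heaviest ideal problem for $\Lambda$.

## VI. APPROXIMATION IN ORDINARY POLYNOMIAL TIME

Norms are Euclidean unless indicated, and products of functions are pointwise. Put

$$M=2^{4n^2}.$$

Let $0<\tau\le1/M$, and choose rational numbers $b_k$ with $\ell_k-\tau\le b_k\le\ell_k$. Let $K_b\subseteq K$ be defined by the constraints $\phi(I)\le b_{|I|}$. Equality in such a constraint is called *$b$-tightness*. With $n$ oracle calls we can test a rational point for membership in $K_b$, or find a violated constraint.

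Let $\hat\phi$ minimize $Z$ on $K_b$, and put $\hat q=e^{-\hat\phi}$. As in Proposition 1.1, $\hat q$ is a non-negative combination of indicators of ideals that are $b$-tight at $\hat\phi$.

**Lemma 6.1.** *Let $S=\{\phi\in K:Z(\phi)\le3n\}$.*

1. *Every $\phi$ within distance $1$ of $S$ satisfies $|\phi(a)|\le2n^2$, and hence $2/M\le e^{-\phi(a)}\le M/2$, for all $a$.*
2. *If $\phi\in K$ and $Z(\phi)\le e^{3\tau}Z(\phi^*)$, then $\phi\in S$ and $\|\phi-\phi^*\|\le M\sqrt\tau$.*
3. *We have $Z(\hat\phi)\le e^\tau Z(\phi^*)$. In particular, part 2 applies to $\hat\phi$.*

[Proof in appendix]

**Theorem 6.1.** *Given an oracle, $\phi^*$, $\kappa^*$, $P^*$ and $R_{\min}$ can be computed within $2^{-s}$ in ordinary time polynomial in $n$ and $s$.* [Proof in appendix]

## VII. THE CENTRAL SUBROUTINE

The subroutine rests on an exact projection onto $K_b$. Its cost must not depend on the length of the numbers being projected.

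**Lemma 7.1.** *Let $W$ be a positive rational function on $\Lambda$, and let $z$ and $b$ be rational. Given an oracle, one can compute $p\in K_b$, an independent family $\mathcal C$ of ideals that are $b$-tight at $p$, and numbers $\lambda_I\ge0$ such that*

$$W(z-p)=\sum_{I\in\mathcal C}\lambda_I1_I .$$

*The number of basic operations, the number of oracle calls and the bit lengths of the queries are polynomial in $n$ and the bit length of $W$.* [Proof in appendix]

The next lemma is a form of Tardos' proximity argument.

**Lemma 7.2.** *Let $p\in K_b$, and let $u=\sum_{I\in\mathcal C}\lambda_I1_I$, where all $\lambda_I\ge0$ and all $I\in\mathcal C$ are $b$-tight at $p$. If $\lambda_I>M\|u-\hat q\|$, then $I$ is $b$-tight at $\hat\phi$.* [Proof in appendix]

From now on,

$$\tau=2^{-2^T}\le M^{-20},\qquad \theta=M^{-5},$$

where the integer $T$ will be chosen later. The numbers $b_k$ are computed by (T4).

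Part I of the algorithm uses Theorem 6.1 to find $x_0$ within $M^{-9}$ of $\phi^*$. By Lemma 6.1, $\|x_0-\hat\phi\|\le M^{-8}$. It also fixes a rational $W$ of polynomial bit length within $M^{-7}$ of $e^{-x_0}$. Then

$$\|W-\hat q\|_\infty\le M^{-6},\qquad 1/M\le W\le M.\tag{2}$$

The *central subroutine*, called at a rational point $y$, does the following.

1. Compute a rational $g$ with $\|g-e^{-y}\|\le\tau$.
2. Apply Lemma 7.1 to $z=y+g/W$. This gives $p$, $\mathcal C$, $\lambda$ and $u=W(z-p)$.
3. Put $t=2M^2\big(\theta\|p-y\|_1+\tau\big)$ and $\mathcal C^+=\{I\in\mathcal C:\lambda_I>t\}$.

**Proposition 7.1.** *Suppose $\delta=\|y-\hat\phi\|\le M^{-8}$, and put $\eta=\theta\delta+\tau$. Then:*

1. *$\|p-\hat\phi\|\le M\eta$ and $\|u-\hat q\|\le M\eta$;*
2. *every ideal in $\mathcal C^+$ is $b$-tight at $\hat\phi$;*
3. *$\hat q$ lies within $M^3\eta$ of the span of $\{1_I:I\in\mathcal C^+\}$.*

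[Proof in appendix]

The point of the proposition is that $\eta$ is a very small fraction of the current error $\delta$, apart from the term $\tau$.

## VIII. CONSTRUCTION OF A SPECTRAL FAMILY

Let $\mathcal E$ be an independent family of ideals that are $b$-tight at $\hat\phi$. Let $V$ be the span of their indicators, and put $r=\operatorname{dist}(\hat q,V)$.

The *Newton step* from $x$ computes a rational $g$ with $\|g-e^{-x}\|\le\tau$, and then solves

$$y(I)=b_{|I|}\quad(I\in\mathcal E),\qquad g-g(y-x)\in V.\tag{3}$$

Here $g(y-x)$ is a pointwise product.

**Lemma 8.1.** *If $\|x-\hat\phi\|\le M^{-8}$, the linear system (3) has a unique solution, and*

$$\|y-\hat\phi\|\le M^2\|x-\hat\phi\|^2+2M\tau+Mr .$$

[Proof in appendix]

Part II starts with $x=x_0$. It calls the subroutine at $x_0$ and puts $\mathcal E=\mathcal C^+$. It then repeats the following round until $T$ rounds have been *accepted*.

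- Take the Newton step from $x$ to $y$, and call the subroutine at $y$.
- If some $I\in\mathcal C^+$ has $1_I\notin V$, add one such $I$ to $\mathcal E$ and keep $x$.
- Otherwise accept the round and replace $x$ by $y$.

**Proposition 8.1.** *Part II ends after at most $n+T$ rounds, with $\|x-\hat\phi\|\le M\sqrt\tau$.* [Proof in appendix]

One more call of the subroutine, at the final $x$, has $\eta\le\sqrt\tau$. By Proposition 7.1 and Lemma 6.1, its output satisfies

$$\|p-\phi^*\|\le\varepsilon,\qquad\|u-q^*\|\le\varepsilon,\qquad\text{where }\varepsilon=M^2\sqrt\tau .\tag{4}$$

We now return from the rounded problem to the true one.

**Lemma 8.2** (separation). *Let $f$ be an integer polynomial in $n$ variables, of degree at most $d$ and with coefficients bounded by $H$ in absolute value, where $d\ge n$ and $H\ge M$. Then $f(q^*)=0$ or $|f(q^*)|\ge H^{-d^{10n}}$.* [Proof in appendix]

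Put $\gamma=M^{-n^{10n}}$, and choose $T=O(n\log n)$ so large that

$$\varepsilon<\gamma/(2M^2).\tag{5}$$

Both $\gamma$ and $\tau$ are obtained by repeated squaring. Part III takes the output of the last call and returns

$$\mathcal B=\{I\in\mathcal C:\lambda_I>\gamma/(2M)\}.$$

**Proposition 8.2.** *The family $\mathcal B$ is spectral.* [Proof in appendix]

The algorithm has made $O(n\log n)$ calls of the subroutine and solved $O(n\log n)$ linear systems of size at most $2n$. By Lemma 7.1 and (T4), each of these steps has polynomial cost.

The same procedure decides signs. Let an integer polynomial $f$ be given as a list of monomials, with coefficients and exponents in binary. Choose $d$ and $H$ as in Lemma 8.2. If $f$ has $m$ monomials, then $mdHM^d$ is a Lipschitz constant for $f$ on $[-M,M]^n$. Hence a value of $T$ polynomial in $n$ and the length of the list gives

$$|f(u)-f(q^*)|<\tfrac12H^{-d^{10n}},$$

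and $f(u)$ determines the sign of $f(q^*)$.

This proves our main result.

**Theorem 8.1.** *Let $\Lambda$ be any ordered set with $n$ elements, given with an oracle for heaviest ideals. The deterministic algorithm above computes a spectral family, and thereby determines $P^*$, $\kappa^*$ and $R_{\min}$ exactly through (1). The number of basic operations, the number of oracle calls and the bit lengths of the queries are polynomial in $n$.*

*For an integer polynomial $f$ given as a list of monomials, the sign of $f(q^*)$, including equality to zero, can be decided at a cost polynomial in $n$ and the length of the list.*

**Corollary 8.1.** *For each class in Proposition 5.1, a spectral family can be computed with polynomially many basic operations and no oracle. With polynomially many basic operations one can also compare $P^*(a)$ with $P^*(b)$, and $e^{R_{\min}}$ with a given rational number. All the universal objects can be approximated within $2^{-s}$ in ordinary time polynomial in $n$ and $s$.*

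For a co-tree, the output is the spectrum, by Proposition 1.2. The closed formula (15) of [1] then applies.

## IX. ORDERS OF DIMENSION FOUR

Some restriction on the order is needed, even for a modest number of digits.

**Theorem 9.1.** *It is NP-hard to approximate $R_{\min}$ within an additive error $n^{-6}$. This holds already for orders of dimension at most four in which every element is minimal or maximal.* [Proof in appendix]

The reduction builds an order together with an explicit candidate $\phi_0$. The function $e^{-\phi_0}$ always has the representation required by Proposition 1.1, so the only question is whether $\phi_0\in K$. This fails exactly when a given bipartite graph contains a complete bipartite subgraph of prescribed size.

## X. CONCLUSIONS AND FINAL COMMENTS

Exact computation with polynomially many basic operations extends from co-trees to all orders of dimension at most two, and to the other classes of Proposition 5.1. Radicals must be given up already for trees. Unless $\mathrm P=\mathrm{NP}$, the ordinary polynomial-time approximation does not extend to dimension four. We have not settled dimension three.

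The gain over [1] lies in the range of orders. On co-trees, the specialized algorithms are much faster than ours, and we have not tried to optimize the exponent.

The numbers in Parts II and III may have exponentially many bits, so Theorem 8.1 does not assert ordinary polynomial time. By [15], it places the exact decision problems of Corollary 8.1 in $\mathrm P^{\mathrm{PosSLP}}$, and hence in the counting hierarchy. We do not know whether a spectral family of a tree can be found in ordinary polynomial time.

## APPENDIX

*Proof of Proposition 1.1.* The level sets of any $P\in\mathcal P(\Lambda)$ are ideals, so $P$ is a mixture of distributions $U_I$. All $U_I$ belong to the model, and redundancy is convex in $P$. Hence the worst redundancy of $\kappa$ is

$$\max_I\big(\kappa(I)/|I|-\ln|I|\big).$$

This is at most $R$ exactly when $\kappa-R\in K$, and $Z(\kappa-R)=e^R$. Conversely, any $\phi\in K$ gives the code $\phi+\ln Z(\phi)$, whose worst redundancy is at most $\ln Z(\phi)$. The stated formulas follow once the minimizer is known to exist uniquely.

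We have $0\in K$. A bound on $Z$ bounds all coordinates from below, and the constraint for $I=\Lambda$ then bounds them from above. So the minimum is attained, and it is unique by strict convexity. The last assertion is the Kuhn–Tucker condition for linear constraints, since $\nabla Z(\phi)=-e^{-\phi}$. ∎

*Proof of Proposition 1.2.* The point $q^*$ gives a solution. Since $q^*>0$, the members of $\mathcal B$ cover $\Lambda$. The product equations therefore force every solution $q\ge0$ to be strictly positive.

Now $q-q^*$ lies in the span of the $1_I$, and $\ln q-\ln q^*$ is orthogonal to this span. Thus

$$\sum_a\big(q(a)-q^*(a)\big)\big(\ln q(a)-\ln q^*(a)\big)=0,$$

which gives $q=q^*$. (This is the usual uniqueness argument for log-linear models.) Independence determines $\lambda$.

Since $\ell_i+\ell_j<\ell_{i+j}$ for $i,j\ge1$, a tight ideal is not a disjoint union of two or more ideals. In a co-tree, every ideal is the disjoint union of the sets $a^\downarrow$ for its maximal elements $a$. So every tight ideal has the form $a^\downarrow$, and (1) gives the barycentric decomposition of $P^*$. That decomposition is unique [1, Proposition 1.1], and its support is by definition the spectrum. ∎

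*Proof of Theorem 3.1.* The polynomial $F(w)=w^5-18(1-w)^3$ changes sign on $(0.75,0.77)$. Take a root $w$ there and put

$$q(r)=\frac1{\sqrt{2(1-w)}},\qquad q(e_i)=\frac1{4q(r)},\qquad q(c)=wq(r),\qquad q(d_i)=\frac{q(c)}{18}.$$

Then

$$q(r)=2q(e_1)+q(c),\qquad q(r)q(e_i)=2^{-2},\qquad q(r)q(c)q(d_i)^4=6^{-6}.$$

So the twenty ideals listed in Section III are tight at $-\ln q$. Also $q$ is a combination of their indicators, with coefficient $q(e_1)$ for the first two and $q(d_1)$ for the others.

It remains to check that $-\ln q\in K$. Put $\rho_k=(k-1)^{k-1}/k^k$, with $\rho_1=1$. This sequence decreases, and the constraint for $I$ reads

$$Q(I):=\frac{\prod_{a\in I}q(a)}{\rho_1\cdots\rho_{|I|}}\ge1 .$$

The interval for $w$ gives

$$q(r)>1,\qquad q(e_i)>0.16>\rho_3,\qquad \rho_7<0.058<q(d_i)<0.064<\rho_6 .$$

Among the ideals formed by $r$, $c$ and $j$ of the $d_i$, the value of $Q$ is therefore least at $j=4$, where it is $1$. We also have $Q(\{r\})>1$ and $Q(\{r,e_i\})=1$. Adding some $e_i$ to an ideal of size at least two increases $Q$. This covers all ideals, so $q=q^*$ by Proposition 1.1.

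The polynomial $F=w^5+18w^3-54w^2+54w-18$ is irreducible by Eisenstein's criterion at $2$. Modulo $5$,

$$F\equiv(w-2)(w-4)(w^3+w^2+w+4),$$

and the cubic has no root. By Dedekind's theorem the Galois group contains a 3-cycle. Its order is thus divisible by $15$, so it is $A_5$ or $S_5$. Neither group is solvable. ∎

*Proof of Proposition 5.1.* 1) Two linear orders realizing $\Lambda$ can be found in polynomial time [21]. Number the elements $1,\dots,n$ by the first order, and let $\pi(a)$ be the rank of $a$ in the second. The down-closed sets are exactly the sets

$$\{a:\pi(a)\le h_a\},\qquad n\ge h_1\ge\dots\ge h_n\ge0 .$$

Such a set is clearly down-closed. Conversely, given $I$, let $h_a$ be the largest $\pi(b)$ over elements $b\in I$ whose number is at least $a$, or $0$ if there is none. Dynamic programming over the triples consisting of $a$, $h_a$ and the number of elements chosen so far now solves the problem.

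2) Put $D(a)=\{b:b<a\}$. Given an ideal $I$, choose $c\in I$ with $D(c)$ largest. Then

$$D(c)\subseteq I\subseteq\{a:D(a)\subseteq D(c)\}.$$

Every set between these two bounds is down-closed. For each $c$ that permits size $k$, complete $D(c)$ with the heaviest available elements, and keep the best result.

3) An ideal is determined by its antichain of maximal elements. There are polynomially many antichains, and they can be enumerated.

4) Being down-closed imposes one condition on each edge of the cover graph. Compute a tree decomposition of bounded width [22]. Use dynamic programming, with a state consisting of the chosen subset of a bag and the number of elements chosen in the corresponding subtree. ∎

*Proof of Lemma 6.1.* For $\phi\in S$ we have $\phi(a)\ge-\ln3n$. The constraint for $\Lambda$ then gives

$$\phi(a)\le n\ln n+(n-1)\ln3n\le2n^2-1 .$$

This proves part 1.

Since $Z(\phi^*)\le Z(0)=n$, a point as in part 2 lies in $S$. On the convex set $S$, the Hessian of $Z$ is at least $2/M$ times the identity. Optimality of $\phi^*$ therefore gives

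$$\|\phi-\phi^*\|^2\le M\big(Z(\phi)-Z(\phi^*)\big)\le6nM\tau\le M^2\tau .$$

Part 3 holds because $\phi^*-\tau\in K_b$. ∎

*Proof of Theorem 6.1.* Let $\tau$ be a negative power of two, and choose $b$ with bit length polynomial in $n$ and $\log(1/\tau)$. The body $C=K_b\cap[-2n^2,2n^2]^\Lambda$ contains $\hat\phi$ and the unit ball centred at the constant function $-2$.

The function $\ln Z$ is convex and 1-Lipschitz. By (T1), we find $x$ within $\tau$ of $C$ with $\ln Z(x)\le\ln Z(\hat\phi)+\tau$. Then $x-\tau\in K$ and $Z(x-\tau)\le e^{3\tau}Z(\phi^*)$. Lemma 6.1 gives $\|x-\phi^*\|\le2M\sqrt\tau$.

It suffices to take $\log(1/\tau)=O(s+n^2)$. The other objects follow from the formulas of Proposition 1.1. ∎

*Proof of Lemma 7.1.* For an independent family $\mathcal C$, the equations

$$W(z-p)=\sum_{I\in\mathcal C}\lambda_I1_I,\qquad p(I)=b_{|I|}\quad(I\in\mathcal C)$$

determine $p$ and $\lambda$ as linear functions of $(z,b)\in\mathbb Q^{2n}$. By Cramer's rule, the coefficients have bit length polynomial in $n$ and the bit length of $W$.

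Call $\mathcal C$ *valid* if $\lambda\ge0$ and $p\in K_b$. After clearing denominators, validity is a collection of conditions $\langle c,(z,b)\rangle\ge0$ with $c$ integral. There is a computable bound $N$ of polynomial bit length such that $\|c\|_1<N$ for all these vectors and all $\mathcal C$.

By (T3), we can replace $(z,b)$ by an integer vector $(\tilde z,\tilde b)$ of polynomial bit length that has the same valid families.

Let $\tilde p$ minimize $\sum_aW(a)(x(a)-\tilde z(a))^2$ over $x\in K_{\tilde b}$. This polyhedron is full-dimensional, since it contains all sufficiently negative vectors. The Kuhn–Tucker conditions and Carathéodory's theorem show that a valid family exists and produces $\tilde p$. So $\tilde p$ has polynomially bounded bit length.

Apply (T1) in a sufficiently large box. By strong convexity, this approximates $\tilde p$ to any polynomial number of digits. Continued fractions then recover $\tilde p$ exactly, as in the usual treatment of convex quadratic programs.

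The point $\tilde p$ maximizes $\langle W(\tilde z-\tilde p),x\rangle$ over $K_{\tilde b}$. By (T2) and complementary slackness, we obtain a valid family $\mathcal C$. It is also valid for $(z,b)$, and Gaussian elimination gives the required $p$ and $\lambda$. All oracle calls occur in the two computations on the short data. ∎

*Proof of Lemma 7.2.* Write $\hat q=\sum_{J\in\mathcal D}\mu_J1_J$, with $\mu_J\ge0$ and every $J\in\mathcal D$ being $b$-tight at $\hat\phi$. Suppose $I_0\in\mathcal C$ is not $b$-tight at $\hat\phi$. Then a positive multiple of $\hat\phi-p$ solves

$$v(I)\le0\ \ (I\in\mathcal C),\qquad v(J)\ge0\ \ (J\in\mathcal D),\qquad v(I_0)\le-1 .$$

The coefficients and right-hand sides of this system lie in $\{0,\pm1\}$. By Cramer's rule, it has a solution with all $|v(a)|\le n^n$, and hence $\|v\|\le M$. For this solution,

$$\lambda_{I_0}\le-\langle u,v\rangle\le\langle\hat q-u,v\rangle\le M\|u-\hat q\| .$$

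This proves the contrapositive. ∎

*Proof of Proposition 7.1.* Put $\zeta=W(y-\hat\phi)+g-\hat q$. By the mean value theorem in each coordinate,

$$\zeta=(W-e^{-\xi})(y-\hat\phi)+(g-e^{-y})$$

for some $\xi$ lying coordinatewise between $y$ and $\hat\phi$. By (2) and Lemma 6.1, $\|W-e^{-\xi}\|_\infty\le M^{-6}+M\delta\le\theta$. Hence $\|\zeta\|\le\eta$.

The definition of $u$ gives

$$(u-\hat q)+W(p-\hat\phi)=\zeta .\tag{6}$$

The representations of $u$ and $\hat q$ by $b$-tight ideals give $\langle u,\hat\phi-p\rangle\le0$ and $\langle\hat q,p-\hat\phi\rangle\le0$. Thus $\langle u-\hat q,p-\hat\phi\rangle\ge0$.

Take the inner product of (6) with $p-\hat\phi$, and then with $(u-\hat q)/W$. The Cauchy–Schwarz inequality gives

$$\|W^{1/2}(p-\hat\phi)\|\le\|W^{-1/2}\zeta\|,\qquad \|W^{-1/2}(u-\hat q)\|\le\|W^{-1/2}\zeta\|.$$

Since $1/M\le W\le M$, part 1 follows.

Put $\rho=\|p-y\|_1$. From $\delta\le\rho+M\eta$ and $M\theta\le1/2$ we get $\delta\le2\rho+2M\tau$. Therefore $\eta\le2(\theta\rho+\tau)$, and

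$$t\ge M^2\eta\ge M\|u-\hat q\|.$$

Lemma 7.2 now gives part 2.

In the other direction, $\rho\le\sqrt n(\delta+M\eta)$. So $\theta\rho\le2\sqrt n\,\eta$ and $t\le6\sqrt n\,M^2\eta$. Deleting from $u$ the terms with $\lambda_I\le t$ changes it by at most $n^{3/2}t$. The distance in part 3 is thus at most $M\eta+6n^2M^2\eta\le M^3\eta$. ∎

*Proof of Lemma 8.1.* We have $g\ge1/M$. The system (3) is the optimality condition for minimizing the strictly convex function

$$\tfrac12\sum_a g(a)(y(a)-x(a))^2-\langle g,y\rangle$$

on an affine space that contains $\hat\phi$. So it has a unique solution.

Put $d=x-\hat\phi$ and $v=g(1+d)-\hat q$. Since $\hat q=e^{-x}e^d$ and $|e^s-1-s|\le s^2$ for $|s|\le1$, we have $\|v\|\le M\|d\|^2+2\tau$.

By (3), the vector $v+\hat q-g(y-\hat\phi)$ lies in $V$, while $y-\hat\phi$ is orthogonal to $V$. Consequently

$$\|y-\hat\phi\|^2/M\le\langle v+\hat q,\,y-\hat\phi\rangle\le(\|v\|+r)\,\|y-\hat\phi\| .\qquad∎$$

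*Proof of Proposition 8.1.* The first call gives $r\le M^3(\theta M^{-8}+\tau)\le2M^{-10}$. Enlarging $\mathcal E$ cannot increase $r$.

Write $\delta_x=\|x-\hat\phi\|$ and $\delta_y=\|y-\hat\phi\|$. If $\delta_x\le M^{-8}$, Lemma 8.1 gives

$$\delta_y\le M^{-14}+2M^{-19}+2M^{-9}\le M^{-8}.$$

By induction, Proposition 7.1 applies to every call, and all members of $\mathcal E$ are $b$-tight at $\hat\phi$. At most $n$ rounds enlarge $\mathcal E$.

In an accepted round, $V$ contains the indicators of $\mathcal C^+$, so $r\le M^3(\theta\delta_y+\tau)$. Inserting this in Lemma 8.1 gives

$$\delta_y\le M^2\delta_x^2+2M\tau+\delta_y/M+M^4\tau ,$$

and hence

$$\delta_y\le M^3\delta_x^2+M^5\tau .$$

If $\delta_x\le M\sqrt\tau$, then $\delta_y\le2M^5\tau\le M\sqrt\tau$. Otherwise $M^4\delta_y\le(M^4\delta_x)^2$. After $j$ accepted rounds the error is therefore at most

$$\max\{M\sqrt\tau,\ M^{-4-4\cdot2^j}\}.$$

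For $j=T$, the first term is the larger one. ∎

*Proof of Lemma 8.2.* Fix any spectral family. By Proposition 1.2, the system (1) together with $q\ge0$ defines a single point. There are at most $2n$ variables and $3n$ conditions. The degrees are at most $n$, and the coefficients are at most $n^n\le M$.

Apply (T5) with an even degree bound between $d$ and $d^2$. A non-zero value of $f(q^*)$ has absolute value at least

$$(16Hd^{4n})^{-2n4^nd^{4n}}.$$

The base is at most $H^{2+4nd}\le H^{d^{3n}}$, and $2n4^n\le d^{3n}$. The claimed bound follows. ∎

*Proof of Proposition 8.2.* Let $I\in\mathcal C$. Since $p(I)=b_{|I|}$, (4) gives

$$|\phi^*(I)-\ell_{|I|}|\le\sqrt n\,\varepsilon+\tau\le n\varepsilon.$$

The polynomial $|I|^{|I|}\prod_{a\in I}q(a)-1$ therefore has absolute value at most $2n\varepsilon<\gamma$ at $q^*$. By Lemma 8.2 it vanishes there. So $I$ is exactly tight at $\phi^*$.

Extend $\{1_I:I\in\mathcal C\}$ to a basis by adding unit vectors, and let $c$ be any coordinate functional of this basis. By Cramer's rule, $c$ is an integer linear form divided by a non-zero integer, and all these integers are at most $n^n$ in absolute value. Lemma 8.2, (4) and (5) give

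$$c(q^*)=0\ \text{ or }\ |c(q^*)|\ge\gamma/M,\qquad\text{and}\qquad |c(q^*)-c(u)|\le M\varepsilon<\gamma/(2M).$$

Now $c(u)=\lambda_I\ge0$ for the coordinate belonging to $I$, and $c(u)=0$ for each added unit vector. It follows that $c(q^*)>0$ for the coordinates belonging to $\mathcal B$, and $c(q^*)=0$ for all others. ∎

*Proof of Theorem 9.1.* It is NP-complete to decide whether a bipartite graph $G$ contains $K_{j,j}$, with $j$ part of the input [23]. We may assume that $j\ge2$ and that $G$ has $\nu\ge2j$ vertices. Put $k=2j$.

*The graph.* At each vertex of $G$, attach a copy of $K_{j,j}$ with one edge removed, sharing only that vertex. The resulting bipartite graph $G'$ has $m=\nu k\ge16$ vertices. The copies partition its vertices into sets $V_1,\dots,V_\nu$.

Let $e(X)$ be the number of edges spanned by a vertex set $X$. Then $e(V_i)=j^2-1$. A set of $k$ vertices spans at most $j^2$ edges, with equality only if it forms $K_{j,j}$. Since $K_{j,j}$ is 2-connected, it occurs in $G'$ if and only if it occurs in $G$.

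*The parameters.* Put $N=m^{10}$, $h=m^8$ and $L=1+\ln N$. Choose an integer $A$ within $1$ of

$$A_0=\frac{\ell_N-2Lkh}{2L-\ln\nu}.$$

Since $kh\le N/64$, $\ln\nu\le L/10$ and $L>28$, we have $N/3\le A\le2N/3$. Define

$$\beta=\frac{\ell_N+A\ln\nu}{kh+A},\qquad\alpha=\beta-\ln\nu .$$

Then

$$kh\beta+A\alpha=\ell_N,\qquad|\beta-2L|=\frac{(2L-\ln\nu)\,|A_0-A|}{kh+A}\le\frac{6L}N,\qquad\alpha\ge L+1 .\tag{7}$$

*The order.* The maximal elements are $h$ copies of each vertex of $G'$, and $A$ copies of a new vertex called the apex. The minimal elements are:

- for each edge, one element below all copies of its two ends;
- for each vertex $v$, $h-\deg v$ elements below the copies of $v$ only;
- for each vertex $v$, $h$ elements below the copies of $v$ and of the apex;
- $N-A-mh-2kh+j^2-1$ elements below the copies of the apex only.

The last number is positive, since $3m^9<N/3$.

Let $J(X)$ be the ideal generated by all copies of the apex and of the vertices in $X$. Counting gives

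$$|J(X)|=N+\Delta(X),\qquad\Delta(X)=2h(|X|-k)-\big(e(X)-j^2+1\big).\tag{8}$$

In particular $N\le n\le2N$, and the construction takes polynomial time.

*The candidate.* Let $\phi_0$ be $0$ on minimal elements, $\beta$ on vertex copies and $\alpha$ on apex copies. By (7) and (8), each $J(V_i)$ is tight at $\phi_0$. So is each singleton consisting of a minimal element.

Give each $J(V_i)$ the coefficient $e^{-\beta}$. The resulting combination equals $e^{-\phi_0}$ on the maximal elements. On the minimal elements it is at most $\nu e^{-\beta}=e^{-\alpha}\le1$, and singletons supply the rest. Hence

$$e^{-\phi_0}\text{ is a non-negative combination of indicators of ideals tight at }\phi_0 .\tag{9}$$

*Suppose $G$ contains no $K_{j,j}$.* We show that $\phi_0\in K$.

An ideal of minimal elements satisfies its constraint. In any other ideal, deleting a minimal element that lies below none of its maximal members can only reduce the slack. Adding a missing copy of a vertex or apex that is already represented also reduces the slack. Indeed, it raises $\ell_{|I|}$ by at most $1+\ln2N\le L+1$, and raises $\phi_0(I)$ by at least $\alpha$. So we need only check ideals generated by full sets of copies.

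First take the ideal $I$ generated by $s\ge1$ vertices $X$, without the apex. Its size is $3hs-e(X)\ge2.9hs$. Therefore

$$\ell_{|I|}\ge2.9hs\ln h\ge23hs\ln m\ge hs(2L+1)\ge hs\beta=\phi_0(I).$$

Next take $J(X)$ with $|X|=s$. Here $\phi_0(J(X))=\ell_N+h\beta(s-k)$. If $s=k$, then $\Delta(X)\ge0$, and the constraint holds.

If $s\ne k$, then $|\Delta|\ge2h-m^2\ge h$, where $\Delta=\Delta(X)$. Taylor's formula for $x\ln x$ on $(0,2N]$, together with (7), gives

$$\ell_{N+\Delta}-\ell_N\ge L\Delta+\frac{\Delta^2}{4N}\ge h\beta(s-k)-2Lm^2+\frac{m^6}4\ge h\beta(s-k).$$

Thus $\phi_0\in K$. By (9) and Proposition 1.1, $R_{\min}=\ln Z(\phi_0)$.

*Suppose $G$ contains $K_{j,j}$, on the vertex set $X$.* Then $|J(X)|=N-1$ and $\phi_0(J(X))=\ell_N\ge\ell_{N-1}+1$. So $d=\phi^*-\phi_0$ has a coordinate that is at most $-1/n$.

By (9), $\langle e^{-\phi_0},d\rangle\le0$. Also $e^{-\phi_0}\ge e^{-2L-1}\ge e^{-3}n^{-2}$ everywhere. Hence

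$$Z(\phi^*)-Z(\phi_0)\ge\sum_ae^{-\phi_0(a)}\big(e^{-d(a)}-1+d(a)\big)\ge\frac1{41n^4}.$$

As $Z(\phi_0)\le n$, it follows that

$$R_{\min}-\ln Z(\phi_0)\ge\frac1{82n^5}\ge4n^{-6}.$$

The number $\ln Z(\phi_0)$ is computable to the required precision in polynomial time. So an approximation of $R_{\min}$ within $n^{-6}$ distinguishes the two cases.

*The dimension.* Add the apex and one more vertex $\omega$ to $G'$, joining each of them to all other vertices. The resulting graph has a proper colouring by $0,1,2,3$. Consider the order in which each edge lies below its two ends. It has dimension at most four. This is known [24], and we include the argument.

Number the vertices. For $i\in\{0,1,2,3\}$, form a linear order by arranging the colour classes $c$ according to increasing $c\oplus i$, where $\oplus$ is bitwise addition. Within class $i$ use increasing numbers, and within the other classes use decreasing numbers.

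We claim that a vertex $x$ outside an edge $vv'$ precedes both ends in one of these four orders. If the colour $c$ of $x$ differs from the colours of both ends, take $i=c$. Otherwise, say $x$ and $v$ have colour $c$ and $v'$ has colour $c'$. Exactly two values of $i$ satisfy $c\oplus i<c'\oplus i$, and one of them is $c$. The two corresponding orders list class $c$ in opposite directions, so one of them works.

Map each vertex to its four ranks, and each edge to the coordinatewise minimum of the images of its ends. By the claim, an edge is mapped below exactly its two ends. Since every vertex has degree at least two, the claim also shows that distinct vertices have incomparable images. These two facts exclude all other comparabilities. So the order embeds in $\mathbb R^4$, and its dimension is at most four.

Our order is obtained by deleting $\omega$ and replacing the remaining elements by antichains. Deletion does not raise the dimension. For the replacement, list each antichain consecutively in all four linear orders, using opposite directions in two of them. The dimension stays at most four. ∎
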